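\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Square-Root Regret in the One-Sided-Feedback Setting\\ Ends at Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inventory control with several products calls for vector-valued order-up-to decisions. The $\tilde{\mathcal O}(\sqrt T)$ regret bound of Gong and Simchi-Levi for episodic MDPs with one-sided feedback requires scalar ones. We show that this requirement cannot be removed. Keep their other structural assumptions, including monotone dynamics and concave optimal values, and let actions range over $[0,1]^d$. With lower-sided feedback, every algorithm has worst-case regret $\Omega(T^{3/5})$ for $d=2$ and $\Omega(T^{2/3})$ for $d\ge3$, although full feedback still allows $\tilde{\mathcal O}(\sqrt T)$. With higher-sided feedback the bound is $\Omega(T^{(d+1)/(d+3)})$. For every fixed dimension and episode length, we match all of these bounds up to logarithmic factors.
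\end{abstract}

\section{Introduction}

A retailer who stocks $y$ units and records the sales also learns what any smaller stock would have earned. Gong and Simchi-Levi \cite{GS20} turned this observation into a general model of episodic Markov decision processes (MDPs) with \emph{one-sided feedback}. Their algorithm \emph{HQL} has regret $\tilde{\mathcal O}(H^3\sqrt T)$ over $T$ steps in episodes of length $H$. Thus one-sided feedback gives the same power of $T$ as full feedback. The result uses only qualitative properties of the MDP: actions lie on a line, the state only bounds the action from below, the dynamics are monotone, and the optimal values are concave. This paper determines what happens when the line is replaced by $\mathbb R^d$.

\medskip\noindent{\bf Motivation} The full-feedback theorem of \cite{GS20} covers vector actions, and every other one-sided assumption has an obvious coordinatewise meaning. One might therefore expect the scalar restriction to be an artifact of the analysis, and $\sqrt T$ regret to survive with a constant depending on $d$.

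We show that it fails already for $d=2$. With one product, an overstocked retailer has nothing to decide, because ordering nothing is optimal. With two, a retailer overstocked in the first product must still choose the level of the second. The best choices form a curve. If the products compete for space, no point of this curve dominates another, so acting at one point does not reveal the outcome at another. Concavity limits how many independent decisions the curve can hide, and overfilling the warehouse reveals them at a price. These two effects give the exponents in Table~\ref{tab}.

\subsection{Prior Work}

The closest work is \cite{GS20} and its successor \cite{GS24}. Their one-sided results are for scalar actions, and the lower bound in \cite{GS20} is $\Omega(\sqrt{HT})$. For single-product lost sales, Han, Fan, Zhang and Zhou \cite{HFZZ} recently attained that rate up to logarithmic and burn-in terms. Shi, Chen and Duenyas \cite{SCD} obtain $\sqrt T$ regret for a multi-product system with stationary demand, using its specific cost function. For the structural model of \cite{GS20} with vector actions, we know of no earlier lower bound above $\sqrt T$.

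Side observations have also been studied without concavity. Dann et al.\ \cite{Dann} bound regret through the largest acyclic subgraph of a feedback graph, which here is at least as large as the action set. Zhang et al.\ \cite{ZALSY} use the width of an information order on policies, and prove a lower bound with Lipschitz bandit instances. For scalar actions and adversarial contexts, Cesa-Bianchi et al.\ \cite{CGGG} give nonparametric upper bounds under one-sided feedback, and Han, Zhou and Weissman \cite{HZW} prove a $T^{2/3}$ lower bound that disappears for stochastic contexts. Our lower bounds have a single concave mean reward at each stage and i.i.d.\ states.

The exponent $(d+1)/(d+3)$ is that of finite-armed contextual bandits with smoothness two and $d-1$ covariates \cite{HKM}. For convex bandits that are Lipschitz in a $p$-dimensional context, the exponent is $(p+1)/(p+2)$ \cite{ALPT}. Neither result gives our upper bound, since our problem has $d$ state coordinates, nonsmooth values, a continuum of actions and several stages. The exponent $2/3$ is the usual price of a costly revealing action \cite{ACDK}.

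We borrow several techniques. The lower bound combines Assouad's method with the device of cutting disjoint caps from a convex surface, familiar from metric entropy \cite{Dudley,Bron}. The upper bound follows the information-theoretic analysis of Russo and Van Roy \cite{RVR}, with minimax duality as in \cite{BDKP}. Exploring a concave function at many scales and through its level sets comes from Bubeck and Eldan \cite{BE} and Lattimore \cite{Lat}. Inverse-gap weighting comes from \cite{AL,FR}. The new steps are a bound on what overstocking reveals (Lemma~\ref{lem:expose}), a $(d-1)$-dimensional description of near-optimal policies (Lemma~\ref{lem:cover}), and an information bound that passes through the Bellman recursion when only the \emph{optimal} values are concave (Lemma~\ref{lem:info}).

\begin{table}[ht]
\centering
\caption{Minimax regret for fixed $d$ and $H$, up to logarithmic factors. The full-feedback row and the lower-sided entry for $d=1$ are the rates of \cite{GS20}.}
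\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
{\bf Feedback} & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\
\midrule
Full & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$\\
Lower-sided & $T^{1/2}$ & $T^{3/5}$ & $T^{2/3}$ & $T^{2/3}$\\
Higher-sided & $T^{1/2}$ & $T^{3/5}$ & $T^{2/3}$ & $T^{(d+1)/(d+3)}$\\
Bandit & $T^{1/2}$ & $T^{3/5}$ & $T^{2/3}$ & $T^{(d+1)/(d+3)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Fix integers $d,H\ge1$ and $K\ge2$, and a number $L\ge1$. There are $K$ episodes of $H$ stages. Put
\[
T=HK,\qquad \iota=\log(2LT),\qquad \alpha_d=\frac{d+1}{d+3}.
\]
The positive constants $c_d,C_d$ depend only on $d$ and may change between occurrences. Vectors are compared coordinatewise, $\one$ is the all-ones vector, and Lipschitz constants refer to $\|\cdot\|_\infty$.

States and actions lie in $\X=[0,1]^d$. In state $x$ at stage $h$, the learner picks an action in the box $[x,\one]=\{y\in\X:y\ge x\}$. The environment randomness $D_h$ is then drawn, independently of the past, from an unknown law that depends only on $h$. The learner earns $r_h(y,D_h)\in[0,1]$ and moves to $x'_{h+1}(y,D_h)\in\X$. An adversary chooses the first state of each episode and may use the events of earlier episodes. An \emph{environment} is an MDP together with such an adversary.

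The optimal values satisfy $V^*_{H+1}=0$ and
\[
Q_h^*(y)=\E\big[r_h(y,D_h)+V^*_{h+1}(x'_{h+1}(y,D_h))\big],\qquad V_h^*(x)=\max_{y\in[x,\one]}Q^*_h(y).
\]
Throughout, environments satisfy two assumptions.
\begin{itemize}
\item[(M)] The map $y\mapsto x'_{h+1}(y,D)$ is nondecreasing for every $h$ and $D$.
\item[(C)] Each $Q_h^*$ is concave and $L$-Lipschitz.
\end{itemize}
For $d=1$ this is the model of \cite[Section 2.1]{GS20}, with the state identified with the smallest feasible action. Lipschitz continuity permits discretization, as in the inventory application there. By (C), $V_h^*$ is concave and nonincreasing. It is also $L$-Lipschitz: if $y\ge x$, then $\max(y,\tilde x)$ is feasible at $\tilde x$ and lies within $\|x-\tilde x\|_\infty$ of $y$.

Telescoping the Bellman equations writes the expected regret as a sum of nonnegative \emph{shortfalls}, as in \cite[Lemma 4]{GS20}:
\begin{equation}\label{eq:short}
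\operatorname{Regret}(K)=\E\sum_{k=1}^K\Big[V_1^*(x_1^k)-\sum_{h=1}^Hr_h(y_h^k,D_h^k)\Big]=\E\sum_{k=1}^K\sum_{h=1}^H\big[V_h^*(x_h^k)-Q_h^*(y_h^k)\big].
\end{equation}

\subsection{One-Sided Feedback}
After playing $y$, the learner sees the reward and next state that the realized $D_h$ would have produced for every action in a set $O(y)$, feasible or not. \emph{Lower-sided} feedback has $O(y)=\{y'\in\X:y'\le y\}$. \emph{Higher-sided} feedback has $O(y)=\{y'\in\X:y'\ge y\}$. Reflecting the cube does not turn one setting into the other, since it also reverses the constraint $y\ge x$.

\subsection{Full Feedback and Bandit Feedback}
These are the two extremes, $O(y)=\X$ and $O(y)=\{y\}$. An algorithm for bandit feedback can be run in all four settings.

\section{Algorithms}

Both algorithms play on the grid $\G=\{0,1/n,\dots,1\}^d$ with $n=\lceil LK\rceil$. Let $\bar x$ denote $x$ rounded up to $\G$. Rounding changes an $L$-Lipschitz function by at most $\tau=1/K$.

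Algorithm~\ref{alg:gwp} uses bandit feedback and takes a finitely supported prior over environments as input. Section~\ref{sec:overview} removes the prior by minimax duality. The algorithm keeps a finite \emph{record} consisting of its actions, the rounded states, and one random bit per reward. Its parameters are $\epsilon=K^{-2/(d+3)}$, $\lambda=86d^{3/2}$, and the integer $B\le C_d\iota$ of Lemma~\ref{lem:probe}.

\begin{algorithm}[ht]
\caption{Gap-Weighted Probing (GWP)}
\label{alg:gwp}
\begin{algorithmic}
\FOR{$k=1,\dots,K$}
\STATE Record $\bar x_1^k$ and set the scale $a\leftarrow\epsilon$;
\FOR{$h=1,\dots,H$}
\STATE Let $Q$ be the posterior mean of $Q_h^*$ given the record, restricted to $[\bar x_h^k,\one]$;
\STATE Set $\gamma(y)\leftarrow\max Q-Q(y)$ and $a_0\leftarrow a/(2\lambda)$;
\STATE Let $\N$ and $y_0\in\N$ be the probe set and near-maximizer of $Q$ from Lemma~\ref{lem:probe};
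\STATE Give each $y\in\N$ probability $a_0/\big(B(a_0+\gamma(y))\big)$, and add the remaining mass to $y_0$;
\STATE Draw $y_h^k$ from this distribution and play it;
\STATE Record $y_h^k$, a Bernoulli bit whose mean is the realized reward, and $\bar x_{h+1}^k$;
\STATE Update $a\leftarrow(a_0+\gamma(y_h^k))/10$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Main Idea of Algorithm~\ref{alg:gwp}} If the maximum of the true $Q^*_h$ is far from that of its posterior mean, concavity forces the two functions to differ at one of a few probe actions. This difference may become visible only if the learner also explores later in the episode. The scale $a$ coordinates the stages. After paying a large gap, the learner explores at a comparable cost for the rest of the episode.

\begin{algorithm}[ht]
\caption{Fill-Then-Commit (FTC), for lower-sided feedback}
\label{alg:ftc}
\begin{algorithmic}
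\STATE Play $\one$ at every stage of the first $j=\lceil K^{2/3}\rceil$ episodes; set $\hat V_{H+1}\leftarrow0$;
\FOR{$h=H,\dots,1$}
\STATE $\hat Q_h(y)\leftarrow\frac1j\sum_{k\le j}\big[r_h(y,D_h^k)+\hat V_{h+1}(x'_{h+1}(y,D_h^k))\big]$ for $y\in\G$;
\STATE $\hat V_h(x)\leftarrow\max\{\hat Q_h(y):y\in\G,\ y\ge x\}$;
\ENDFOR
\STATE In all later episodes, play a feasible grid action maximizing $\hat Q_h$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ftc} is the standard explore-then-commit rule. It applies because $\one$ is always feasible and reveals every action. Its full-feedback variant skips the exploration and recomputes $\hat Q$ from all past data after each episode.

\section{Main Results}

\begin{theorem}\label{thm:upper}
The following bounds hold for every environment.
\begin{itemize}
\item[(a)] There is a randomized algorithm, depending only on $d,H,K,L$ and using only bandit feedback, with regret at most $L^{(d-1)/2}(C_d\iota)^{H+1}K^{\alpha_d}$.
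\item[(b)] With lower-sided feedback, FTC has regret at most $C_dH^3\sqrt\iota\,K^{2/3}$. With full feedback, its variant has regret at most $C_dH^3\sqrt{\iota K}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every algorithm, randomized or not, there is an environment satisfying {\rm(M)} and {\rm(C)} with $L=1$ on which
\[
\operatorname{Regret}(K)\ \ge\ c_dH\cdot
\begin{cases}
K^{\min\{\alpha_d,\,2/3\}}&\text{with lower-sided feedback,}\\
K^{\alpha_d}&\text{with higher-sided or bandit feedback,}\\
K^{1/2}&\text{with full feedback.}
\end{cases}
\]
This holds even if the learner knows the maps $r_h$ and $x'_{h+1}$ and the initial states are i.i.d. For $H\ge2$ it holds with a fixed initial state.
\end{theorem}

Together these theorems give Table~\ref{tab}. In particular, lower-sided feedback improves on the bandit exponent exactly when $d\ge4$, and higher-sided feedback never does.

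Assumption (C) concerns expected values. Requiring concavity of every realized reward does not restore $\sqrt T$ regret in general.

\begin{theorem}\label{thm:path}
Let $d\ge6$. For every algorithm with lower-sided feedback, there is an environment in which every realized reward function $r_h(\cdot,D)$ is concave and $1$-Lipschitz, and the regret is at least $c_dHK^{(2d-6)/(3d-7)}$.
\end{theorem}

This exponent is $6/11$ at $d=6$ and tends to $2/3$. So even for such rewards, $2/3$ is the best exponent valid in all dimensions.

\section{Overview of Proof}\label{sec:overview}

This section proves Theorem~\ref{thm:upper} from three lemmas, whose proofs are in Appendix~\ref{app:upper}. Section~\ref{sec:example} treats the lower bounds.

Approximating a Lipschitz concave function on $[0,1]^d$ within $\epsilon$ takes on the order of $\epsilon^{-d/2}$ bits \cite{Bron}. Describing a near-optimal policy saves one dimension, because values need not be known in states where nothing is ordered.

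\begin{lemma}[policy cover]\label{lem:cover}
For $0<\epsilon\le1$ there is a set $\Pi$ of maps $\pi:\X\to\X$ with $\pi(x)\ge x$ and
\[
\log|\Pi|\le C_d(L/\epsilon)^{(d-1)/2}\log(2L/\epsilon)
\]
that has the following property. For every concave $L$-Lipschitz $Q$ on $\X$, some $\pi\in\Pi$ satisfies $Q(\pi(x))\ge\max_{[x,\one]}Q-\epsilon$ for all $x$.
\end{lemma}

The next lemma supplies the probe actions. The term $-\gamma(y)$ means that an expensive probe needs to be measured only coarsely.

\begin{lemma}[probe sets]\label{lem:probe}
There is an integer $B\le C_d\iota$ with the following property. Let $f:[x,\one]\to[0,H]$ be concave and $L$-Lipschitz, and put $\gamma=\max f-f$. There is a set $\N\subset\G\cap[x,\one]$ of size at most $B$, containing a point $y_0$ with $\gamma(y_0)\le\tau$, such that every concave $L$-Lipschitz $g$ on $[x,\one]$ satisfies
\[
|\max g-\max f|\le\lambda\Big(12\tau+\max_{y\in\N}\big\{5|g(y)-f(y)|-\gamma(y)\big\}\Big).
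\]
\end{lemma}

Now draw an environment $M$ from a finitely supported prior, and write $Q_h^M,V_h^M$ for its optimal values. Let $Z=Z(M)\in\Pi^H$ list the policies that Lemma~\ref{lem:cover} assigns to $Q_1^M,\dots,Q_H^M$, with $\epsilon=K^{-2/(d+3)}\ge\tau$.

Let $\omega$ be a possible record just before an action at stage $h$, and let $x\in\G$ be its current rounded state. Stage $H+1$ denotes the end of an episode. Write $\E_\omega$ for conditional expectation given $\omega$, and set
\[
V(\omega)=\E_\omega V_h^M(x),\qquad V_Z(\omega)=\E_\omega[V_h^M(x)\mid Z].
\]
The posterior does not depend on the rule that chose the past actions, as long as that rule used only the record. Run GWP from $\omega$ with scale $a$ until the episode ends. Let
\[
S(\omega,a)=\E_\omega\sum_{j=h}^H\big[V_j^M(\bar x_j)-Q_j^M(y_j)\big],
\]
and let $J(\omega,a)$ be the mutual information, given $\omega$, between $Z$ and what is recorded during this run.

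\begin{lemma}[shortfall and information]\label{lem:info}
Let $\kappa_h=H^2(200\lambda^2B)^{H+1-h}$. For every record $\omega$ at stage $h\le H+1$ and every $a>0$,
\begin{align}
\E_\omega\big(|V_Z(\omega)-V(\omega)|-a\big)_+&\le\kappa_h\big(J(\omega,a)/a+\epsilon\big),\label{eq:i}\\
S(\omega,a)&\le\kappa_h\big(a+J(\omega,a)/a+\epsilon\big).\label{eq:ii}
\end{align}
\end{lemma}

Only \eqref{eq:ii} is used below. Inequality \eqref{eq:i} is needed for the induction.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\omega_k$ be the record at stage $1$ of episode $k$. By the chain rule for mutual information, $\sum_k\E J(\omega_k,\epsilon)$ is at most the entropy of $Z$, and hence at most $H\log|\Pi|$. Rounding the state changes each shortfall by at most $\tau$. By \eqref{eq:short} and \eqref{eq:ii}, the Bayesian regret of GWP is at most
\[
H+\kappa_1\Big(2K\epsilon+\frac{H\log|\Pi|}{\epsilon}\Big)\le L^{(d-1)/2}(C_d\iota)^{H+1}K^{\alpha_d}=:R^*.
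\]
Here we used Lemma~\ref{lem:cover}, the identities $K\epsilon=\epsilon^{-(d+1)/2}=K^{\alpha_d}$, and $H^3\le8^H$.

There are finitely many records, and hence finitely many deterministic rules that map records to feasible grid actions. For each prior, GWP is a mixture of such rules. Regret is linear in the mixture. By von Neumann's minimax theorem, for every finite set of environments some mixture has regret at most $R^*$ on all of them. The mixtures with regret at most $R^*$ on a given environment form a closed subset of a compact simplex. These subsets have the finite intersection property, so a single mixture belongs to all of them.
\end{proof}

\subsection{Proof for \emph{FTC}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Suppose that $\hat Q$ is computed from $j\le K$ fully observed episodes. Put
\[
\zeta=\max_{h,\ y\in\G}\Big|\frac1j\sum_{k\le j}\big[r_h(y,D_h^k)+V^*_{h+1}(x'_{h+1}(y,D_h^k))\big]-Q_h^*(y)\Big|.
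\]
Each average has i.i.d.\ terms in $[0,H]$. Hoeffding's lemma gives $\E\zeta\le H\sqrt{\log(2H|\G|)/(2j)}\le C_dH\sqrt{\iota/j}$. Moreover,
\[
\max_\G|\hat Q_h-Q_h^*|\le\zeta+\sup_\X|\hat V_{h+1}-V^*_{h+1}|,\qquad
\sup_\X|\hat V_h-V_h^*|\le\tau+\max_\G|\hat Q_h-Q_h^*|.
\]
All these errors are therefore at most $H(\zeta+\tau)$, and a greedy action has shortfall at most $2H(\zeta+\tau)$ in every state. A greedy episode thus has expected regret at most $C_dH^3\sqrt{\iota/j}$, however its initial state is chosen. For FTC, take $j=\lceil K^{2/3}\rceil$ and add the exploration cost $Hj$. For full feedback, sum over $j<K$ and add $H$.
\end{proof}

\section{Example: Several Products in One Warehouse}\label{sec:example}

\subsection{The Instance}

The first $d-1$ products are overstocked, and the only real question is whether to order a small amount of the last one. The answer depends on the stock of the others. Exceeding the capacity of the warehouse incurs a linear penalty. The lemmas of this section are proved in Appendix~\ref{app:lower}.

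Choose an integer $m\ge1$, and put $w=1/(32dm)$ and $N=m^{d-1}$. Choose a noise amplitude $\Lambda$ and a bias $\eta$ with
\begin{equation}\label{eq:param}
1\le\Lambda\le w^{-2},\qquad 0<\eta\le\min\Big\{\frac12,\ \frac1\Lambda,\ \frac14\sqrt{N/K}\Big\},
\end{equation}
and put $\beta=\Lambda\eta\le1$. Describe an action $y$ by
\[
u=(y_1,\dots,y_{d-1}),\qquad s=y_1+\dots+y_d-\tfrac12,\qquad t=(s-w)_+.
\]
The pair $(u,s)$ is an affine coordinate system, and $t$ is the overflow.

Enumerate $8w\{0,\dots,m-1\}^{d-1}$ as $u_1,\dots,u_N$. For $d=1$ this set consists of the empty vector. Let $p_i^\pm$ be the point with $(u,s)=(u_i,\pm w)$. The entries of $u_i$ sum to at most $1/4$, so $p_i^\pm\in\X$. Also $p_i^-\le p_i^+$.

\paragraph{Caps} Start from the paraboloid $q=-\|u\|_2^2-s^2$. For $i\le N$ and $\sigma=\pm1$, define the affine function
\[
\ell_{i,\sigma}=-\|u_i\|_2^2-2\langle u_i,u-u_i\rangle-2w^2+\sigma ws.
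\]
This is the tangent plane of $q$ at $(u_i,0)$, lowered and slightly tilted. It cuts off a cap of height
\[
\phi_{i,\sigma}=(q-\ell_{i,\sigma})_+=(2w^2-\sigma ws-\rho_i^2)_+,\qquad\text{where }\rho_i=\|(u-u_i,s)\|_2.
\]
Since $|s|\le\rho_i$, the function $\phi_{i,\sigma}$ vanishes outside the cell $E_i=\{y\in\X:\rho_i<2w\}$. The cells are disjoint. Therefore, for $\xi\in\{\pm1\}^N$,
\begin{equation}\label{eq:g}
g_\xi:=\min\Big\{q,\ \min_i\ell_{i,\xi_i}\Big\}-t=\bar g+\sum_i\xi_i\psi_i,
\end{equation}
where $\bar g=q-t-\frac12\sum_i(\phi_{i,+}+\phi_{i,-})$ and $\psi_i=\frac12(\phi_{i,-}-\phi_{i,+})$. The first expression shows that every $g_\xi$ is concave.

\paragraph{The MDP} The unknown parameter is $\theta\in\{\pm1\}^{H\times N}$. At stage $h$ let $D_h=(\xi,\nu)$, with independent components. The sign $\xi_i$ has mean $\eta\theta_{h,i}$, and $\nu$ is uniform on $\{1,\dots,N\}$. Set
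\[
r_h(y,D_h)=\frac12+\frac1{10d^2}\Big(\bar g(y)+\Lambda\sum_i\xi_i\psi_i(y)\Big),\qquad x'_{h+1}(y,D_h)=p_\nu^-.
\]
The initial states are independent and uniform on $\{p_1^-,\dots,p_N^-\}$.

\begin{lemma}\label{lem:valid}
The rewards lie in $[0,1]$, and {\rm(M)} and {\rm(C)} hold with $L=1$. If $\Lambda=1$, every realized reward function is concave and $1$-Lipschitz. Every $y\ge p_i^-$ satisfies
\[
10d^2\big(V_h^*(p_i^-)-Q_h^*(y)\big)\ge\max\big\{t/2,\ \beta w^2\,\mathbb I[\theta_{h,i}s\le0]\big\}.
\]
\end{lemma}

Say that action $y$ in state $p_i^-$ \emph{exposes} cell $j$ if $j=i$ or $O(y)$ meets $E_j$. The feedback is determined by $y$, $\nu$ and the signs $\xi_j$ of the exposed cells. Other cells can be exposed only by paying for overflow.

\begin{lemma}\label{lem:expose}
Let $y\ge p_i^-$. With higher-sided feedback, $y$ exposes only cell $i$. With lower-sided feedback, it exposes at most $192dNt$ other cells.
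\end{lemma}

So the learner must either pay to observe the signs or guess a constant fraction of them wrongly.

\begin{lemma}\label{lem:assouad}
For every algorithm with lower-sided feedback, some $\theta$ gives regret at least $c_dH\min\{\beta w^2K,\eta^{-2}\}$. With higher-sided feedback, or with full feedback and $N=1$, some $\theta$ gives regret at least $c_dH\beta w^2K$. For $H\ge2$, the same bounds hold when the initial state is fixed at $p_1^-$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d'=\min\{d,3\}$ for lower-sided feedback and $d'=d$ for higher-sided feedback. Take
\[
m=\lceil K^{1/(d'+3)}\rceil,\qquad\Lambda=w^{-2},\qquad\eta=w^2.
\]
Then \eqref{eq:param} holds because $K\le m^{d+3}$. We have $\beta w^2K=w^2K\ge c_dK^{\alpha_{d'}}$. When $d'\le3$, we also have $\eta^{-2}\ge K^{4/(d'+3)}\ge K^{\alpha_{d'}}$. Since $\alpha_3=2/3$, Lemma~\ref{lem:assouad} gives both one-sided bounds. The bandit bound follows from the higher-sided one. For full feedback, take $m=\Lambda=1$ and $\eta=1/(4\sqrt K)$.
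\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Take $\Lambda=1$, $m=\lfloor K^{1/(3d-7)}\rfloor$ and $\eta=\frac14\sqrt{N/K}$. Then $N\le K$, so \eqref{eq:param} holds. Both $\beta w^2K=c_dm^{(d-5)/2}\sqrt K$ and $\eta^{-2}=16K/m^{d-1}$ are at least $c_dK^{(2d-6)/(3d-7)}$. Apply Lemmas~\ref{lem:valid} and~\ref{lem:assouad}.
\end{proof}

\subsection{Consequences for Q-Learning Algorithms}

\paragraph{Where HQL uses the line} When its set of candidate maximizers is infeasible, HQL plays the nearest feasible action, and \cite[Lemma 10]{GS20} shows that this is optimal with high probability. On a line, the unconstrained maximizer determines the optimal action in every state. In our instance, each of the $N$ states $p_i^-$ has its own independent optimal decision.

\paragraph{Finite action sets} The grid $w\mathbb Z^d\cap\X$ contains all the points $p_i^\pm$, and hence all the states and their optimal actions. Theorem~\ref{thm:lower} therefore holds for finite MDPs with $A\le C_dK$ actions. For $d\ge2$, no regret bound of the form $\operatorname{poly}(H,\log(AT))\sqrt T$ is possible.

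\paragraph{Other dynamics} If we set all rewards after stage $1$ to zero and keep the i.i.d.\ initial states, the proof loses only the factor $H$. The transitions can then be any monotone maps driven by noise independent of $\xi$ and $\theta$, such as the lost-sales map $y\mapsto(y-\text{demand})_+$.

\paragraph{Comparison with aggregation} Aggregated Q-learning \cite{DVZ} on cells of side $\delta$ gives regret $\tilde{\mathcal O}(\sqrt{\delta^{-d}T}+\delta T)$ for fixed $H$, which optimizes to $\tilde{\mathcal O}(T^{(d+1)/(d+2)})$. For two products this is $T^{3/4}$. Explore-then-commit gives $T^{2/3}$, and the minimax rate is $T^{3/5}$.

\section{Conclusion}

Under the structural assumptions of \cite{GS20}, one-sided feedback gives $\sqrt T$ regret exactly when actions are scalar, and Table~\ref{tab} gives the correct exponent in every other dimension. The lower bounds concern that general model. They do not rule out $\sqrt T$ regret for particular multi-product cost functions, but any such guarantee must use more than these assumptions. Two questions remain open. Theorem~\ref{thm:upper}(a) is an existence result with a factor exponential in $H$, and we do not know whether an efficient algorithm attains $\tilde{\mathcal O}(\operatorname{poly}(H)\,T^{3/5})$ for $d=2$. We also have not determined the exponent in each fixed dimension when the realized rewards are concave.

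\newpage
\appendix
\begin{center}{\LARGE Appendices}\end{center}

\section{Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
On $\X$ we have $|q|\le d-1+d^2$ and $t\le d$. Each $\phi_{i,\sigma}$ is at most $4w^2\le1$ and the cells are disjoint, so $|\bar g|\le3d^2$. On $E_i$ we have $|\psi_i|\le w|s|\le2w^2$, so $|\Lambda\sum_i\xi_i\psi_i|\le2$. Hence $r_h\in[0,1]$.

As functions of $y$, the Lipschitz constants of $q$, $\ell_{i,\sigma}$ and $t$ are at most $2d^2+2d$, $1$ and $d$, respectively. So $g_\xi$ is concave and $5d^2$-Lipschitz. When $\Lambda=1$, the realized reward is $\frac12+g_\xi/(10d^2)$, which proves the claim about realized rewards.

The next state does not depend on the action. Thus (M) holds, and $10d^2Q_h^*$ differs by a constant from
\[
F=\bar g+\beta\sum_i\theta_{h,i}\psi_i=\frac{1+\beta}2\,g_{\theta_h}+\frac{1-\beta}2\,g_{-\theta_h}.
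\]
Since $0<\beta\le1$, this gives (C) with $L=1$.

Let $y\ge p_i^-$ and put $v_i=-\|u_i\|_2^2-2w^2$. Since $u\ge u_i\ge0$, we have $\ell_{i,\sigma}(y)\le v_i+\sigma ws$. By \eqref{eq:g},
\[
F(y)\le v_i+\beta\theta_{h,i}ws-t.
\]
Equality holds at $p_i^\pm$. Indeed, these points lie in $E_i$ and have $u=u_i$, $t=0$ and $q-\ell_{i,\sigma}\ge0$ for both signs $\sigma$. The feasible action $p_i^{\theta_{h,i}}$ therefore has $F=v_i+\beta w^2$, and
\[
F\big(p_i^{\theta_{h,i}}\big)-F(y)\ge\beta w(w-\theta_{h,i}s)+t.
\]
If $\theta_{h,i}s\le0$, the right side is at least $\beta w^2$. Feasibility gives $s\ge-w$, so $|s|\le w+t$. The right side is thus always at least $(1-\beta w)t\ge t/2$. In particular, $p_i^{\theta_{h,i}}$ is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expose}]
There is only one cell when $d=1$, so assume $d\ge2$. Any two points $y'\le y''$ satisfy
\begin{equation}\label{eq:cone}
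\|u(y'')-u(y')\|_\infty\le\|y''-y'\|_1=s(y'')-s(y').
\end{equation}
Also, $\|u_i-u_j\|_\infty\ge8w$ for $j\ne i$.

Suppose $y'\in E_j$ and $y'\ge y\ge p_i^-$. By \eqref{eq:cone}, $\|u(y')-u_i\|_\infty\le s(y')+w<3w$. Hence $\|u_i-u_j\|_\infty<5w$, and $j=i$. This proves the higher-sided claim.

Now suppose $y'\in E_j$ and $y'\le y$. Applying \eqref{eq:cone} to $y'\le y$ and to $p_i^-\le y$ gives
\[
\|u(y)-u_j\|_\infty<s(y)+4w,\qquad\|u(y)-u_i\|_\infty\le s(y)+w.
\]
So $\|u_i-u_j\|_\infty<2s(y)+5w\le2t+7w$. If $j\neq i$, this forces $t>w/2$, and then $\|u_i-u_j\|_\infty<16t$. The first entry of $u_j$ is a multiple of $8w$ in an interval of length $32t$, so it takes at most $4t/w+1\le6t/w$ values. The number of such $j$ is at most $(6t/w)m^{d-2}=192dNt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Reveal $\nu$ and all exposed signs to the learner after each action. It can simulate its original feedback from them. Draw $\theta$ uniformly and fix a stage $h$, with $h\ge2$ if the initial state is fixed. Let $R$ be $10d^2$ times the expected total shortfall at stage $h$. Let $n_i$ count the episodes in which cell $i$ is exposed at that stage. By Lemma~\ref{lem:valid}, the expected total overflow at stage $h$ is at most $2R$. With lower-sided feedback, Lemma~\ref{lem:expose} then gives
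\begin{equation}\label{eq:count}
\frac1N\sum_i\E n_i\le\frac KN+384dR.
\end{equation}
In the other two cases, \eqref{eq:count} holds without its last term.

Let $P_\theta$ be the law of the learner's whole history, and let $\theta^i$ be $\theta$ with entry $(h,i)$ reversed. The chain rule for relative entropy and $\eta\le1/2$ give
\[
\mathrm{KL}(P_\theta\|P_{\theta^i})=\E_\theta[n_i]\,\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2\,\E_\theta n_i.
\]
Let $\delta$ be the total variation distance between $P_\theta$ and $P_{\theta^i}$, averaged over $\theta$ and $i$. Pinsker's and Jensen's inequalities give $\delta^2\le2\eta^2N^{-1}\sum_i\E n_i$. By \eqref{eq:param}, $\eta^2K/N\le1/16$. With lower-sided feedback, either $R\ge1/(6144d\eta^2)$, or \eqref{eq:count} gives $\delta\le1/2$. In the other two cases, $\delta\le1/2$ always holds.

Suppose $\delta\le1/2$. The state $x_h^k$ is uniform, and it is independent of $\theta$ and of everything else seen before $y_h^k$ is chosen. Conditioning on $x_h^k=p_i^-$ therefore leaves the law of those other observations unchanged. Under this conditioning, the probabilities of $\{s(y_h^k)\le0\}$ when $\theta_{h,i}=1$ and of $\{s(y_h^k)\ge0\}$ when $\theta_{h,i}=-1$, with the other entries of $\theta$ fixed, sum to at least $1-\mathrm{TV}(P_\theta,P_{\theta^i})$. Averaging over $\theta$ and $i$, the indicator in Lemma~\ref{lem:valid} has expectation at least $(1-\delta)/2\ge1/4$ in every episode. Hence $R\ge\beta w^2K/4$.

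Sum over the $H$ stages, or over the $H-1\ge H/2$ later stages when the initial state is fixed. By \eqref{eq:short}, the stated bounds hold on average over $\theta$, and hence for some $\theta$.
\end{proof}

\section{Missing Proofs for \emph{GWP}}\label{app:upper}

We use the theorem of Bronshtein and Ivanov \cite{BI}: for $0<\delta\le1$, every convex body in $[-1,1]^d$ is within Euclidean Hausdorff distance $\delta$ of a polytope with at most $C_d\delta^{-(d-1)/2}$ vertices. Moving each vertex to its nearest point in the body at most doubles the distance. After adjusting $C_d$, we may therefore take the vertices in the body.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Divide $Q$ and $\epsilon$ by $L$ and subtract a constant from $Q$. We may then assume that $Q$ is $1$-Lipschitz with values in $[0,1]$. Put $\epsilon'=\epsilon/(d+1)$ and $\delta=\epsilon'/5$. Write $y_{-j}$ for $y$ without coordinate $j$.

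\emph{Step 1: a short list of points.} For each $j\le d$, the set
\[
P_j=\{(y_{-j},c):y\in\X,\ -1\le c\le Q(y)\}
\]
is a convex body in $[-1,1]^d$. Choose at most $C_d\delta^{-(d-1)/2}$ of its points whose convex hull is within $\delta$ of it. For each chosen point $(y_{-j},c)$, fix a corresponding $y\in\X$ with $Q(y)\ge c$. Round $y$ down to $\delta\mathbb Z^d$, and round $c-\delta$ down to $\delta\mathbb Z$. Collecting the results over all $j$ gives a list of pairs $(z^i,c^i)$ with $c^i\le Q(z^i)$. Each pair has at most $(3/\delta+1)^{d+1}$ possible values. So the logarithm of the number of possible lists is at most $C_d\epsilon^{-(d-1)/2}\log(2/\epsilon)$.

From the list alone, define
\[
\tilde Q(y)=\max_\mu\Big\{\sum_i\mu_ic^i-\Big\|y-\sum_i\mu_iz^i\Big\|_\infty\Big\},
\]
where $\mu$ ranges over probability vectors. This function is continuous and concave. Since $Q$ is concave and $1$-Lipschitz, $\tilde Q\le Q$. We claim:
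\begin{equation}\label{eq:line}
\text{for all $y\in\X$ and $j\le d$, some $y'\in\X$ has $y'_{-j}=y_{-j}$ and }\tilde Q(y')\ge Q(y)-\epsilon'.
\end{equation}
Indeed, $(y_{-j},Q(y))$ is within $\delta$ of a convex combination of the points chosen in $P_j$. The same combination of the listed pairs is a pair $(z,c)$ with $\|z_{-j}-y_{-j}\|_\infty\le2\delta$ and $c\ge Q(y)-3\delta$. Taking $y'_j=z_j$ proves \eqref{eq:line}.

For each list, let $\pi(x)$ be a maximizer of $\tilde Q$ on $[x,\one]$. Let $\Pi$ consist of these maps, one for each list.

\emph{Step 2: $\pi$ is near-optimal for $Q$.} Fix $x$, and put $V=\max_{[x,\one]}Q$ and $v=\tilde Q(\pi(x))$. If $v\ge V-\epsilon$, we are done because $Q\ge\tilde Q$. So suppose $v<V-(d+1)\epsilon'$.

Take any $y\ge x$ with $Q(y)\ge V-d\epsilon'$, and any $j$. The point $y'$ in \eqref{eq:line} has $\tilde Q(y')>v$, so it is infeasible. That is, $y'_j<x_j$. Lowering coordinate $j$ of $y$ to $x_j$ gives a point on the segment from $y'$ to $y$. By concavity, its $Q$-value is at least $Q(y)-\epsilon'$. Start from a maximizer of $Q$ on $[x,\one]$ and lower the $d$ coordinates in turn. This shows
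\[
Q(x)\ge V-d\epsilon'.
\]

We may now apply the same observation to $y=x$. For each $j$ it gives $a_j>0$ with $x-a_je_j\in\X$ and $\tilde Q(x-a_je_j)>v$, where $e_j$ is the $j$th unit vector. Write $\pi(x)=x+b$ with $b\ge0$. The point $x$ is the convex combination of $\pi(x)$ and the points $x-a_je_j$ with weights proportional to $1$ and $b_j/a_j$. If $b\ne0$, concavity gives $\tilde Q(x)>v$, contradicting the definition of $v$. Hence $\pi(x)=x$, and $Q(\pi(x))\ge V-\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Write $C=[x,\one]$. The claim is immediate if $C$ is a single point. Otherwise subtract $\max f$ from both functions, so that $f=-\gamma$. Let $y^*$ maximize $f$.

\emph{Step 1: one scale.} Fix $a>0$. The convex set $C_a=\{y\in C:f(y)\ge-a\}$ has the same affine hull as $C$. By John's ellipsoid theorem, there are affine coordinates on this hull in which $C_a$ contains the Euclidean unit ball and lies in the concentric ball of radius $d$. We use these coordinates and their Euclidean norm throughout this step. If $f(y)\ge-4a$, then $\frac34y^*+\frac14y\in C_a$, and so $\|y\|\le7d$.

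Put $\rho=1/(2\sqrt d)$ and $\Sigma=\{y\in C:f(y)=-4a\}$, which may be empty. Let $\N_a$ consist of $0$, the signed unit coordinate vectors, and a maximal $\rho$-separated subset of $\Sigma$. A volume comparison gives $|\N_a|\le2d+1+(1+28d^{3/2})^d$. We claim that
\begin{equation}\label{eq:scale}
|g-f|\le a\text{ on }\N_a\quad\Longrightarrow\quad\max_Cg\le43d^{3/2}a.
\end{equation}
Under the hypothesis, $g(0)\le a$, and $g\ge-2a$ at the signed unit vectors. Their convex hull contains the ball of radius $2\rho$, so $g\ge-2a$ on that ball.

First let $y\in C$ have $0<\|y\|\le14d$. Put $\mu=\sqrt d\|y\|$ and $v=-y/\mu$, so that $\|v\|=2\rho$ and $0=(y+\mu v)/(1+\mu)$. Concavity gives
\[
g(y)\le(1+\mu)g(0)-\mu g(v)\le(1+3\mu)a\le43d^{3/2}a.
\]
Next let $\|y\|>14d$. Then $f(y)<-4a<f(0)$, so $\mu y\in\Sigma$ for some $\mu\in(0,1)$. Since $\|\mu y\|\le7d$, we have $\mu<1/2$. Pick $y'\in\N_a\cap\Sigma$ within $\rho$ of $\mu y$. Then $y'=\mu y+(1-\mu)v$ with $\|v\|\le2\rho$. Because $g(y')\le-3a$ and $g(v)\ge-2a$, concavity forces $g(y)\le-3a$. This proves \eqref{eq:scale}.

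\emph{Step 2: all scales.} Let $\N'$ be the union of $\{y^*\}$ and the sets $\N_a$ for $a\in\{\tau,2\tau,4\tau,\dots\}$. For $a\ge H$ we have $C_a=C$ and $\Sigma=\emptyset$, so one set serves for all such $a$. Thus $|\N'|\le C_d\log(2H/\tau)\le C_d\iota$, and we take $B$ to be an integer bound of this order. Put
\[
\Phi=\max_{y\in\N'}\{5|g(y)-f(y)|-\gamma(y)\}\ge5|g(y^*)|.
\]
Then $\max g\ge g(y^*)\ge-\Phi$. Let $a$ be the smallest scale with $a\ge\Phi$, so that $a\le2(\Phi+\tau)$. On $\N_a$ we have $\gamma\le4a$, and hence $5|g-f|\le\Phi+4a\le5a$. By \eqref{eq:scale}, $\max g\le\lambda(\Phi+\tau)$. Therefore $|\max g-\max f|\le\lambda(\Phi+\tau)$.

Finally, return to the original coordinates and let $\N$ be $\N'$ rounded up to $\G$. Let $y_0$ be the rounding of $y^*$. Rounding stays in $C$ and changes each of $f$ and $g$ by at most $\tau$. So $\gamma(y_0)\le\tau$, and $\Phi$ changes by at most $11\tau$.
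\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
We use backward induction on $h$, for all records and all scales at once. At stage $H+1$ both left sides are zero. Let $h\le H$ and put $\kappa=\kappa_{h+1}\ge H^2$. Drop the arguments $\omega$ and $a$ from $V,V_Z,S,J$, and take all expectations given $\omega$.

On $[x,\one]$ define
\[
Q=\E Q_h^M,\qquad Q_Z=\E[Q_h^M\mid Z],\qquad U=\max Q,\qquad\gamma=U-Q.
\]
Both $Q$ and $Q_Z$ are concave and $L$-Lipschitz, with values in $[0,H]$. The value of $Z$ specifies an action at $x$ that is $\epsilon$-optimal for every environment with that value. Hence
\begin{equation}\label{eq:VZ}
\max Q_Z\le V_Z\le\max Q_Z+\epsilon.
\end{equation}

Let $p$ be the distribution that GWP uses on $\N$. Recall that $a_0=a/(2\lambda)$, and let $a_y=(a_0+\gamma(y))/10$ be the scale after action $y$. The definition of $p$ gives
\begin{equation}\label{eq:p}
\frac1{a_y}\le\frac{20\lambda B}{a}\,p(y),\qquad\frac1{a_y}\le\frac{20\lambda}a,\qquad\sum_yp(y)\gamma(y)\le a_0+\tau.
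\end{equation}

\emph{Step 1: a single probe.} Condition on playing $y\in\N$. This does not change the posterior of $M$. Let $o=(b,\bar x')$ be the recorded bit and rounded next state, and let $\omega'$ be the new record. Let $I_y$ be the mutual information between $Z$ and $o$, and put $J_y=I_y+\E J(\omega',a_y)$. The chain rule gives $J=\sum_yp(y)J_y$.

Since $V_{h+1}^M$ is nonincreasing and $L$-Lipschitz, the Bellman equation gives
\[
0\le Q_h^M(y)-\E\big[b+V_{h+1}^M(\bar x')\mid M\big]\le\tau.
\]
Put $W=b+V(\omega')$, a function of $o$ with values in $[0,H]$. By the tower property, both $Q(y)-\E W$ and $Q_Z(y)-\E[b+V_Z(\omega')\mid Z]$ lie in $[0,\tau]$. Therefore
\[
|Q_Z(y)-Q(y)|\le\tau+\big|\E[W\mid Z]-\E W\big|+\E\big[\,|V_Z(\omega')-V(\omega')|\ \big|\ Z\big].
\]
Subtract $a_y$ from each of the last two terms, and take positive parts and expectations. For the first, use $(v-a_y)_+\le v^2/a_y$ and Pinsker's inequality, which gives $\E(\E[W\mid Z]-\E W)^2\le H^2I_y/2$. For the second, use Jensen's inequality and then \eqref{eq:i} at $(\omega',a_y)$. Since $\tau\le\epsilon$ and $H^2\le\kappa$, we obtain
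\begin{equation}\label{eq:probe}
\E\big(|Q_Z(y)-Q(y)|-2a_y\big)_+\le\tau+\frac{H^2I_y}{a_y}+\kappa\Big(\frac{\E J(\omega',a_y)}{a_y}+\epsilon\Big)\le\kappa\Big(\frac{J_y}{a_y}+2\epsilon\Big).
\end{equation}

\emph{Step 2: from the probes to the maximum.} For any number $v$, we have $5v-\gamma(y)=a_0+5(v-2a_y)$. Apply Lemma~\ref{lem:probe} with $f=Q$ and $g=Q_Z$, and use \eqref{eq:VZ} and $\lambda a_0=a/2$. This gives
\[
|V_Z-U|\le\epsilon+12\lambda\tau+\frac a2+5\lambda\sum_{y\in\N}\big(|Q_Z(y)-Q(y)|-2a_y\big)_+.
\]
Put $\Gamma=\E(|V_Z-U|-a/2)_+$. By \eqref{eq:probe} and the first inequality in \eqref{eq:p},
\begin{equation}\label{eq:Gamma}
\Gamma\le13\lambda\epsilon+5\lambda\kappa\Big(\frac{20\lambda BJ}a+2B\epsilon\Big)\le100\lambda^2B\kappa\Big(\frac Ja+\epsilon\Big)=\frac{\kappa_h}2\Big(\frac Ja+\epsilon\Big).
\end{equation}
Since $V=\E V_Z$, we have $|V-U|\le a/2+\Gamma$. Hence $|V_Z-V|-a\le(|V_Z-U|-a/2)+\Gamma$. The left side of \eqref{eq:i} is therefore at most $2\Gamma$, and \eqref{eq:Gamma} proves \eqref{eq:i}.

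\emph{Step 3: the shortfall.} Separating the current stage from the later ones gives
\[
S=(V-U)+\sum_yp(y)\Big(\gamma(y)+\E\big[S(\omega',a_y)\mid y\big]\Big).
\]
Apply \eqref{eq:ii} at $(\omega',a_y)$. By \eqref{eq:p}, $\sum_yp(y)a_y\le a+\epsilon$ and $\sum_yp(y)J_y/a_y\le20\lambda J/a$. Thus
\[
S\le\frac a2+\Gamma+a_0+\tau+\kappa\Big(a+\frac{20\lambda J}a+2\epsilon\Big)\le\Gamma+20\lambda\kappa\Big(a+\frac Ja+\epsilon\Big).
\]
Since $20\lambda\kappa\le\kappa_h/2$, inequality \eqref{eq:Gamma} now gives \eqref{eq:ii}.
\end{proof}

\end{document}
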